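# Fresh priority samples of every subset with few probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a table of $n$ weighted items, preprocessed so that the weight of a selected subset can be estimated from a few of its members. Alon, Duffield, Lund and Thorup (PODS'05) do this with one random priority order. Their subset must be oblivious to the order, and repeating a query repeats the sample. We remove both limitations in a model where items are stored in lists and a probe finds the nearest selected item from a given position in a list.

We store each item $O(\log n)$ times. For every subset, even one chosen with full knowledge of the lists, we get an unbiased estimate with relative standard deviation $1/\sqrt k$ from $O(k+\log n\log 2k)$ expected probes, or $O(k)$ for unit weights. With $O(k+\log n\log(n/\delta))$ expected probes, we get a size-$k$ sample distributed, up to total variation $\delta$, as if all priorities had been drawn anew. If the user sees only the answers, two copies of the table give such samples for $Q$ adaptive queries, with $O((k+\log n)\log(nQ/\delta))$ expected probes each.

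We also prove lower bounds in this model for estimating every subset within a factor 2. For unit weights and a fixed number $s$ of copies, the optimal number of probes is $\Theta(n^{1/(s+1)})$, and constantly many probes require $\Omega(\log n)$ copies. For general weights and $\Theta(\log n)$ copies, the optimum is $\Theta(\log n/\log\log n)$ probes.

**Categories and Subject Descriptors:** E.1 Data Structures; F.2 Analysis of Algorithms; G.3 Probability and Statistics

**General Terms:** Algorithms, Theory

**Keywords:** Priority sampling, Adaptive queries, Independent sampling, Indexing

## 1. INTRODUCTION

An analyst exploring a table chooses each query after seeing the previous answers. She may spot something odd in a sample, select the records that resemble it, and ask for their total. Her selection now depends on the sample, so a guarantee for selections fixed in advance says nothing. We show how to preprocess the table once so that every such query gets a new sample, at a constant number of probes per sampled item after a polylogarithmic start.

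### 1.1 Priority Sampling and Its Caveats

Let $T$ be a table of $n\ge2$ items with positive weights $w_i$. For a selection $I\subseteq T$, write $W=w(I)=\sum_{i\in I}w_i$. Priority sampling [10] gives item $i$ the priority $w_i/\alpha_i$, where the $\alpha_i$ are independent and uniform in $(0,1)$. The scheme of [3] stores $T$ by priority and retrieves the first $k+1$ items of $I$. If $\tau$ is the last of their priorities, the sum of $\max\{w_i,\tau\}$ over the first $k$ is an unbiased estimate of $W$. Its relative standard deviation is $O(1/\sqrt k)$ [3], and in fact at most $1/\sqrt{k-1}$ [21].

The authors of [3] point out two caveats. The selection must be oblivious to the priorities, and independent samples are not available after preprocessing. The first caveat is serious: if a user queries $T$ and then selects the $k+1$ items retrieved, she gets the same estimate for those items as for the whole table.

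By a *fresh sample* of size $k$ we mean the $k+1$ highest priority items of $I$, together with their priorities, under new independent $\alpha_i$. If $|I|\le k$, it is all of $I$.

### 1.2 Storing and Probing the Table

An *index* is a collection of lists of items. Its *redundancy* is their total length divided by $n$. A *probe* names a list, a position and a direction. It returns the nearest entry in that direction that belongs to $I$, or reports that there is none. Probes are our only access to $I$, and they are all that we count. A membership test takes one probe, and a probe into a circular list takes two. Queries may use random real numbers, which are drawn after $I$ is selected.

As in [3], we leave the retrieval mechanism to the database. The difference is that we may start in the middle of a list. In a flat file this just means scanning from an offset. Section 6 explains what to do if retrieval must start at the top.

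### 1.3 How Many Probes?

In the first two theorems the index is fixed, and all probabilities are over the coins of the query. The selection may therefore depend on the index and on any number of earlier answers.

**THEOREM 1.** *Every table has an index of redundancy $O(\log n)$ with the following property. For every $I\subseteq T$ and $k\ge1$, we can compute an unbiased estimate of $W$ with variance at most $W^2/k$, using $O(k+\log n\log 2k)$ expected probes. For unit weights, $O(k)$ expected probes suffice. For any $K\ge2$, the redundancy can be lowered to $O(1+\log_K n)$ at the cost of a factor $O(K^2)$ in probes.*

**THEOREM 2.** *With the same index of redundancy $O(\log n)$, for every $I\subseteq T$, $k\ge1$ and $\delta\in(0,1)$, we can generate an output within total variation distance $\delta$ of a fresh sample of size $k$, using $O(k+\log n\log(n/\delta))$ expected probes.*

Thus every probability bound for priority sampling, such as the tail bound of [3], holds for each query up to an additive $\delta$, whatever happened before. The index depends on neither $k$ nor $\delta$. A random construction gives it with probability at least $1-1/n$.

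### 1.4 How Much Space?

If the index can be kept secret, linear space is enough.

**THEOREM 3.** *Every table has a random index of redundancy 2 with the following property. Given $k$, $Q$ and $\delta\in(0,1)$, consider a user who makes $Q$ adaptive selections and sees only the answers, and in particular neither the probes nor their number. We can answer so that the whole interaction is within total variation distance $\delta$ of one in which each query gets a fresh sample of size $k$. Each query uses $O((k+\log n)\log(nQ/\delta))$ expected probes.*

For a known index, some redundancy is necessary. Say that an index *supports $q$ probes*, where $q\ge1$, if some algorithm, for every $I$, makes at most $q$ expected probes and returns a value in $[W/2,2W]$ with probability at least $2/3$.

**THEOREM 4.** *Let $1\le s\le n$ be an integer.*

*(a) For unit weights, an index of redundancy at most $s$ that supports $q$ probes has $q=\Omega(n^{1/(s+1)})$, with an absolute implied constant. For each fixed $s$, some such index supports $O(n^{1/(s+1)})$ probes.*

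*(b) There are integer weights in $[1,n]$ for which an index of redundancy at most $s$ that supports $q$ probes has $q=\Omega(\log n/\log(s\log n))$. For all weights, some index of redundancy $O(\log n)$ supports $O(\log n/\log\log n)$ probes.*

By (a), the redundancy $O(\log n)$ in Theorem 1 is optimal, already for unit weights and constant $k$. By (b), general weights force a nearly logarithmic additive term at any polylogarithmic redundancy. Neither cost arises for oblivious selections.

### 1.5 Alternatives

#### 1.5.1 Independent Copies and Robust Sketches

One can spend a new priority order on each of $Q$ queries. The best general improvement we know of uses differential privacy to get by with about $\sqrt Q$ hidden copies [13]. For sketches this is the limit. After attacks on MinHash sketches [2], Cohen, Nelson, Sarlós, Singhal and Stemmer [8] showed that any union-composable cardinality sketch of size $k$ is broken by $O(k^2)$ adaptive queries. Their result covers schemes that read only the tops of a few orders of the whole table. Cohen, Singhal and Stemmer [9] allow more queries if each item takes part in few of them.

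We escape this barrier because a query may enter the lists anywhere. Our redundancy is independent of $Q$, and we restrict neither the selections nor their overlap.

#### 1.5.2 Hashing and Dispersers

Counting by emptiness tests on hash buckets goes back to Stockmeyer [20]. It is also standard that logarithmically many fixed hash functions spread out every set [18], and this has been combined with query-time randomness for membership tests [6]. The spreading is only approximate: an adversary can still crowd some items together. Counting occupied buckets therefore has a bias that further probes do not remove. Our main task is to reach the crowded items with exactly the right probability at constant expected cost.

#### 1.5.3 Independent Query Sampling

Hu, Qiao and Tao [15] introduced range queries that return independent samples; see the survey [22]. Afshani and Phillips [1] handle weights by using the heaviest selected item to locate $O(\log n)$ relevant weight levels, as we do. Within a level they need a sampler tailored to the ranges.

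The closest work for general sets is by Aumüller, Har-Peled, Mahabadi, Pagh and Silvestri [5]. They sample uniformly from a union of sets by rejection from a random window of one permutation. This has polylogarithmic overhead per sample and succeeds with high probability for a given query. Andoni, Haris, Kelman and Onak [4] observed that exact sampling of this kind hides the index from an adaptive user. Theorem 3 combines these two ideas with our Lemma 6. They do not apply to a user who knows the index, as in Theorems 1 and 2.

#### 1.5.4 Interval Queries

Ron and Tsur [19] study size estimation by emptiness tests on intervals of one order, and show that about $\sqrt n$ tests are needed in the worst case. This corresponds to $s=1$ in Theorem 4(a). Our lower bounds use their idea of hiding a set between evenly spread items.

### 1.6 What Is New and What Is Borrowed

We place the items at random on several circles and join selected items that are unusually close. For every selection, a random walk on this graph escapes quickly (Section 2). A walk started at a random point then gives an unbiased estimate (Section 3), and a branching walk gives exact samples (Section 4). The theorems and this use of walks on short gaps are, to our knowledge, new.

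Several tools are borrowed. Lemma 2 uses Hayes's orientation bound for eigenvalues [14]. The identity behind Lemma 4 is a form of Kac's return time formula [16], and Lemma 5 is a mass transport argument on a tree, in the spirit of [12]. Turning repeated draws into independent inclusions through a Poisson process is standard; see, e.g., [17]. Section 5.3 uses the Chiba–Nishizeki inequality [7] much as in sublinear edge counting [11].

## 2. SPREADING EVERY SUBSET

Fix an integer $K\ge2^{20}$ and let $s=\lceil768\log_Kn\rceil$. We make no attempt to optimize constants. Give each item an independent uniform position on each of $s$ circles of circumference 1. A nonempty set $A$ cuts the circles into $s|A|$ *gaps*. We call the circles *spread* if, for every nonempty $A\subseteq T$, at most $s|A|/64$ of its gaps are shorter than $1/(K|A|)$.

**LEMMA 1.** *The circles are spread with probability at least $1-1/n$.*

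*Proof.* Fix $A$ of size $a$, and place its $sa$ points one at a time. Call a point *close* if it lands within $1/(Ka)$ of an earlier point on its circle. Given the past, this has probability at most $2/K$. A close point adds at most two short gaps, and any other point adds none. So a violation needs $t=\lceil sa/128\rceil$ close points, which has probability at most
$$\binom{sa}{t}(2/K)^t\le(256e/K)^t\le K^{-t/2}\le n^{-3a}.$$
Summing over all $A$ gives at most $\sum_{a\ge1}n^{-2a}\le1/n$. ∎

Assume from now on that the circles are spread. For a parameter $R\ge2$, let *level* $\ell$ be $T_\ell=\{i:R^\ell\le w_i<R^{\ell+1}\}$. Except in Section 5.4, we take $R=2$. Our index has one circular list for each circle and nonempty level, and one list of $T$ by decreasing weight. Its redundancy is $s+1$.

### 2.1 The Graph of Short Gaps

Fix a nonempty set $J=I\cap T_\ell$, of unknown size $m$. Gaps now refer to $J$. Each item of $J$ has $2s$ *ports*, one for each circle and direction, and each port faces a gap.

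Given $\theta\in(0,1]$, a port is *open* if its gap has length at least $\theta$. Otherwise it *leads* to the item at the other end of the gap. Let $p_\theta(i)$ be the fraction of the ports of $i$ that are open, and let $P_\theta(i,i')$ be the fraction that lead to $i'$. The matrix $P_\theta$ is symmetric and nonnegative, and $p_\theta=\mathbf 1-P_\theta\mathbf 1$. In particular, its spectral norm $\|P_\theta\|$ is at most 1.

**LEMMA 2.** *If $\theta\le1/(Km)$, then $\|P_\theta\|\le1/4$.*

*Proof.* Form a multigraph on $J$ with an edge for each gap shorter than $\theta$. It has no loops, its degrees are at most $2s$, and its adjacency matrix is $2sP_\theta$.

An edge with both ends in $A\subseteq J$ is also a gap of $A$, and is shorter than $1/(K|A|)$. Hence $A$ spans at most $s|A|/64$ edges, and some vertex has degree at most $s/32$ within $A$. Removing such vertices one by one orients the edges with all out-degrees at most $s/32$. For any vector $x$,
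$$2s\,|x^{\mathsf T}P_\theta x|\le\sum_{u\to v}2|x_ux_v|\le\sum_{u\to v}\left(8x_u^2+\frac{x_v^2}{8}\right)\le\left(\frac s4+\frac s4\right)\|x\|^2.\qquad∎$$

### 2.2 Finding the Scale

To make an *entry*, choose a circle, a direction and a point $x$ uniformly at random. Let $X_0$ be the first item of $J$ from $x$ in that direction, $D$ the distance traveled, and $G_0$ the length of the gap containing $x$. This takes $O(1)$ probes. Each open port of $i$ contributes an arc of starting points, so for $y\le\theta$,
$$\Pr[X_0=i,\ G_0\ge\theta,\ D<y]=y\,p_\theta(i).\tag{1}$$

Call $\theta$ *valid* if $1/(100Km)\le\theta\le1/(Km)$.

**LEMMA 3.** *With $O(K)$ probes we can generate $\sigma\in(0,1)$ with $\Pr[\sigma>1/(Km)]\le1/100$ and $\mathsf E[1/\sigma]\le20Km$. For $\eta\le1/2$, with $O(K\log(1/\eta))$ probes we can generate $\theta$ with $\mathsf E[1/\theta]\le40Km$ that is valid with probability at least $1-\eta$.*

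*Proof.* Let $\sigma$ be the second smallest distance $D$ in $10K$ independent entries. For $\theta=1/(Km)$, at least $63/64$ of all ports are open, so (1) gives $\Pr[D<1/(Km)]\ge0.98/K$. The chance that fewer than two entries have such a distance is at most $11e^{-9}<1/100$.

Since $\Pr[D\le y]\le my$, we have $\Pr[\sigma\le y]\le(10Kmy)^2$. Hence $\Pr[\sigma<1/(100Km)]\le1/100$, and
$$\mathsf E[1/\sigma]\le\int_0^\infty\min\{1,(10Km/z)^2\}\,dz=20Km.$$

Let $\theta$ be the median of an odd number $O(\log(1/\eta))$ of copies of $\sigma$. Validity follows from a Chernoff bound. The expectation bound holds because the median of nonnegative numbers is at most twice their mean. ∎

## 3. AN UNBIASED ESTIMATOR

In this section we prove Theorem 1.

### 3.1 One Level

**LEMMA 4.** *For any $f:J\to[0,1]$, with $O(K)$ expected probes we can generate $Y\ge0$ with $\mathsf E[Y]=\sum_{i\in J}f(i)$ and $\mathsf E[Y^2]=O(Km^2)$.*

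*Proof.* Let $\sigma_0,\sigma_1,\dots$ be independent copies of $\sigma$, generated when needed, and put $\mu_t=\min\{\sigma_0,\dots,\sigma_t\}$. Make an independent entry $(X_0,G_0,D)$. For $t\ge1$, choose a uniform port of $X_{t-1}$ and cross its gap, of length $G_t$, to reach $X_t$. The walk is *alive* at time $t$ if
$$G_0\ge\sigma_0,\qquad G_u<\sigma_u\ \text{ for }1\le u\le t,\qquad D<\mu_t.$$
Once dead it stays dead, and we stop. Let $Y_t=f(X_t)/\mu_t$ if the walk is alive at time $t$, and $Y_t=0$ otherwise. We return $Y=\sum_tY_t$.

Given all the $\sigma_u$, equation (1) shows that
$$\Pr[\text{alive at }t,\ X_t=i]=\mu_t\,\big(p_{\sigma_0}^{\mathsf T}P_{\sigma_1}\cdots P_{\sigma_t}\big)_i.\tag{2}$$
Put $P=\mathsf E[P_\sigma]$ and $p=\mathsf E[p_\sigma]=(\mathrm{Id}-P)\mathbf 1$. By Lemmas 2 and 3, $\|P\|\le\mathsf E\|P_\sigma\|\le1/4+1/100<1/2$. Since $P$ is symmetric,
$$\mathsf E[Y]=\sum_{t\ge0}p^{\mathsf T}P^tf=\mathbf 1^{\mathsf T}(\mathrm{Id}-P)(\mathrm{Id}-P)^{-1}f=\sum_if(i).$$

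For the second moment, use (2), the inequality $1/\mu_t\le\sum_{u\le t}1/\sigma_u$, and independence:
$$\mathsf E[Y_t^2]\le m\,\mathsf E\Big[\mu_t^{-1}\prod_{u=1}^t\|P_{\sigma_u}\|\Big]\le m\cdot(t+1)\cdot20Km\cdot2^{1-t}.$$
The square roots of these bounds sum to $O(\sqrt K\,m)$. Minkowski's inequality gives $\mathsf E[Y^2]=O(Km^2)$.

Finally, splitting on whether $\mu_t>1/(Km)$ and using (2), the walk is alive at time $t$ with probability at most
$$100^{-t-1}+\frac{p^{\mathsf T}P^t\mathbf 1}{Km}\le100^{-t-1}+2^{-t}.$$
So it makes $O(1)$ expected steps, each costing $O(K)$ probes. ∎

For unit weights, we check that $I$ is nonempty and average $O(Kk)$ copies of $Y$ with $f=1$. This gives the unit weight bounds of Theorem 1.

### 3.2 Combining the Levels

If $k\ge n$, we list $I$. Otherwise, we find the heaviest item of $I$. The *main* levels are its level and the $\lceil2\log_Rn\rceil$ levels below it.

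Items below the main levels weigh at most $W/n^2$. For these, we choose $i\in T$ uniformly and report $nw_i$ if $i$ is such an item and belongs to $I$, and 0 otherwise. This estimate of their total is unbiased and at most $W/n$, so its variance is at most $W^2/(2k)$.

For each main level with $m_\ell=|I\cap T_\ell|>0$, put $U_\ell=m_\ell R^\ell$, so that $\sum_\ell U_\ell\le W$. Generate $\theta_\ell$ by Lemma 3 with a parameter $\eta$, and put $V_\ell=R^\ell/(K\theta_\ell)$. Then $\mathsf E[V_\ell]\le40U_\ell$. Say that level $\ell$ *fails* if $V_\ell<U_\ell$, which has probability at most $\eta$.

Given a budget $N$, we estimate the weight of $I\cap T_\ell$ by the average of
$$N_\ell=\Big\lceil NV_\ell\Big/\sum_{\ell'}V_{\ell'}\Big\rceil$$
new copies of $R^{\ell+1}Y$, with $f(i)=w_i/R^{\ell+1}$. The expected total number of probes is
$$O\big(K(N+(1+\log_Rn)\log(1/\eta))\big).\tag{3}$$

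Given the $\theta_\ell$, these estimates are independent and unbiased, with variances $O(KR^2U_\ell^2/N_\ell)$. If level $\ell$ does not fail, then $1/N_\ell\le(1+\sum_{\ell'\ne\ell}V_{\ell'}/U_\ell)/N$. This bound has expectation at most $41W/(NU_\ell)$. Therefore the total error from the levels that do not fail has second moment
$$O(KR^2)\sum_\ell U_\ell W/N=O(KR^2W^2/N).\tag{4}$$
The failing levels add $O(\eta KR^2W^2)$ to the variance.

Take $R=2$, $\eta=1/N$, and $N$ a large enough multiple of $Kk$. The total variance is at most $W^2/k$, and (3) is $O(K^2(k+\log n\log2k))$. Taking $K=2^{20}$ gives the main statement, and larger $K$ gives the tradeoff. This completes the proof of Theorem 1.

## 4. GENERATING FRESH SAMPLES

A *draw* from $J$ with *rate* $\pi$ is a procedure that returns each item of $J$ with probability exactly $\pi$, and otherwise returns nothing. We first construct draws and then turn them into priorities. Throughout this section, $K=2^{20}$.

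### 4.1 Exact Draws

**LEMMA 5.** *Given $\theta\le1/(Km)$, we can make a draw from $J$ with rate $\theta/3$ using $O(1)$ expected probes.*

*Proof.* Write $P=P_\theta$ and $p=p_\theta$. Make an entry, and return nothing unless $G_0\ge\theta$ and $D<\theta$. Otherwise grow a tree, starting from a leaf attached to an inner node labeled $X_0$.

Every inner node gets an ordered pair of children. For each child, choose an independent uniform port of the node's label. If the port is open, the child is a leaf. If not, the child is an inner node, labeled by the item that the port leads to.

If the finished tree has $u$ inner nodes, it has $u+2$ leaves, including the initial one. We choose each inner node with probability $1/(u+2)$ and return its label. With the remaining probability we return nothing.

*Cost.* The expected number of inner nodes $t$ generations below a node labeled $i$ is $2^t(P^t\mathbf 1)_i$. By Lemma 2 this is at most $2^{-t}\sqrt m$, so growth from any label ends almost surely. By (1), the overall expected number of inner nodes is
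$$\theta\sum_{t\ge0}2^tp^{\mathsf T}P^t\mathbf 1\le2\theta m\le2.$$

*Rate.* Consider finite trees with at least one inner node, where each inner node has degree three, a cyclic order on its edges, and a label from $J$. Give an edge between inner nodes labeled $i,i'$ the weight $P(i,i')$. Give an edge between a leaf and an inner node labeled $i$ the weight $p(i)$. Let $\omega$ be the product of all edge weights. Because $P$ is symmetric, $\omega$ does not depend on any choice of root.

We read (parent, first child, second child) as the cyclic order. By (1), our procedure then produces each such tree with a marked leaf, up to isomorphism, with probability $\theta\omega$.

Fix $i$. A *flag* is an inner node labeled $i$ together with one of its three edges. Marking either a leaf or a flag leaves no nontrivial automorphism. Thus a tree with a marked leaf and $c$ nodes labeled $i$ can be flagged in $3c$ distinct ways, and a flagged tree can have a leaf marked in $u+2$ distinct ways. Summing over isomorphism classes,
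$$\Pr[\text{return }i]=\sum_{\text{leaf marked}}\frac{\theta\omega\,c}{u+2}=\frac\theta3\sum_{\text{leaf and flag marked}}\frac{\omega}{u+2}=\frac\theta3\sum_{\text{flag marked}}\omega.$$

A flagged tree is the same as a node labeled $i$ with three ordered branches. The last sum is therefore the probability that three independent branches grown from $i$ are all finite. This probability is 1. ∎

### 4.2 From Draws to Priorities

To generate a fresh sample, we first read the $k+1$ heaviest items of $I$. If $|I|\le k$, we are done. Otherwise let $w_*$ be the weight of the last one. The *main* levels are now the level of $w_*$ and the $\lceil\log_2n\rceil$ levels below it. Write $J_\ell=I\cap T_\ell$ and $m_\ell=|J_\ell|$.

**LEMMA 6.** *Suppose that for each nonempty main level $J_\ell$ we can make independent draws with a known rate $\pi_\ell=\Omega(1/m_\ell)$, at an expected cost of at most $B\ge1$ probes each. Then we can generate a fresh sample, with exactly the right distribution, using $O(Bk)$ expected probes.*

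*Proof.* Define the *rank* of $i$ as $r_i=\alpha_i/w_i$. We want the $k+1$ smallest ranks in $I$. The largest of these, $r^*$, is at most $1/w_*$.

The items of $I$ above the main levels have already been read, and we generate their $\alpha_i$ directly. Below the main levels, we generate $\alpha_i$ for all items of $T$, and test membership only when $r_i\le1/w_*$. These items weigh less than $w_*/n$, so we expect at most one test.

In a main level, we make draws at the times of a Poisson process of intensity $1/\pi_\ell$ on $[0,\ln2]$. The times at which the different items are returned then form independent Poisson processes of intensity 1. If $i$ is first returned at time $t_i$, we set $\alpha_i=1-e^{-t_i}$. At time $\ln2$, we list $J_\ell$ and give each item not yet returned an independent uniform $\alpha_i\in(1/2,1)$. All the $\alpha_i$ are thus independent and uniform in $(0,1)$.

We run these processes only as far as needed. Let a clock $z$ increase from 0, and keep level $\ell$ at time $\min\{\ln2,2^{\ell+2}z\}$. At clock $z$, every item of $J_\ell$ with $r_i\le z$ is known. Indeed, either the level has been listed, or $\alpha_i\le2^{\ell+1}z<1/2$ and so $t_i\le2\alpha_i\le2^{\ell+2}z$. We can therefore stop at $z=r^*$, which is a bounded stopping time.

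By optional stopping, the draws in level $\ell$ cost at most $(B/\pi_\ell)\,\mathsf E[\min\{\ln2,2^{\ell+2}r^*\}]$ expected probes. Listing costs $O(m_\ell)\Pr[2^{\ell+2}r^*\ge\ln2]$. Both terms are
$$O(B)\sum_{i\in J_\ell}\mathsf E[\min\{1,w_ir^*\}].$$

Let $r^*_{-i}\ge r^*$ be the $(k+1)$st smallest rank in $I\setminus\{i\}$, or $\infty$ if there is none. It is independent of $\alpha_i$, so
$$\mathsf E[\min\{1,w_ir^*\}]\le\mathsf E[\min\{1,w_ir^*_{-i}\}]=\Pr[r_i<r^*_{-i}].$$
This is the probability that $i$ has one of the $k+1$ smallest ranks. These probabilities sum to $k+1$ over $I$. ∎

### 4.3 A Known Index

We now prove Theorem 2. For each nonempty main level, generate $\theta_\ell$ by Lemma 3, choosing $\eta$ so that all are valid except with probability $\delta/n$. This costs $O(\log n\log(n/\delta))$ probes. Conditioned on any valid values, Lemma 5 gives draws with $\pi_\ell=\theta_\ell/3=\Omega(1/m_\ell)$ and $B=O(1)$. Lemma 6 then gives an exact fresh sample with $O(k)$ expected probes.

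To bound the cost in the invalid case, we add a safeguard. If the draws and listings ever use $n$ probes, we list all of $I$ and check the $\theta_\ell$. If one is invalid, we halt with an arbitrary answer. Otherwise we continue, answering all further probes from the listing. In the valid case, this leaves the output unchanged and multiplies the cost by at most a constant. The invalid case adds $O(n)\cdot\delta/n$ expected probes. This completes the proof.

### 4.4 A Hidden Index

For Theorem 3, we store one random circle, split into levels, and the list by weight. The circle need not be spread. Let $\Lambda$ be an integer that is a large enough multiple of $\log(nQ/\delta)$.

Call a set $J$ of size $m>\Lambda$ *even* if both of the following hold:

- Every half-open arc of length $\Lambda/(2m)$ contains fewer than $\Lambda$ of its points.
- The distance $\theta$ from the origin to its $\Lambda$th point is at most $2\Lambda/m$.

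For the first condition, it suffices to check arcs starting at points of $J$. Chernoff bounds thus show that a fixed $J$ is even except with probability $(m+1)e^{-\Omega(\Lambda)}$. Call $I$ *good* if every $J_\ell$ with more than $\Lambda$ items is even. A fixed $I$ is good except with probability $\delta/(nQ)$.

Suppose $I$ is good. In each main level, read up to $\Lambda+1$ items from the origin, for a total of $O(\Lambda\log n)$ probes. If this exhausts the level, draws from it need no more probes.

Otherwise we know $\theta$. Evenness gives $\theta\ge\Lambda/(2m)$, and shows that every half-open arc of length $\theta$ has fewer than $4\Lambda$ points. To draw, list a uniformly random arc of length $\theta$ and return each of its items with probability $1/(4\Lambda)$. The rate is $\theta/(4\Lambda)\ge1/(8m)$, and the cost is $B=O(\Lambda)$. By Lemma 6, a good selection gets an exact fresh sample with $O((k+\log n)\Lambda)$ expected probes. We use the safeguard of Section 4.3, now checking goodness, so that a bad selection adds only $O(n)$ probes.

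In the ideal interaction, each query gets a true fresh sample. Its selections are independent of the circle, so all are good except with probability $\delta/n$. For each fixed circle, the real and ideal answers to a good selection have the same distribution. The two interactions can therefore be coupled to agree until the first bad selection. They differ with probability at most $\delta/n$, and this event adds $O(1)$ expected probes per query. This proves Theorem 3.

## 5. TRADING SPACE FOR PROBES

Here we prove Theorem 4. Both lower bounds start from a set $C\subseteq T$. A *block* is a maximal run of consecutive entries of a list that are not in $C$. On selection $C$, each probe passes over entries of at most one block, and we say that it *visits* that block. Its answer is the same on $C\cup H$ unless this block meets $H$.

If $w(C\cup H)>4w(C)$, the acceptable outputs for the two selections are disjoint. Hence:

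$(*)$ *If $w(C\cup H)>4w(C)$, then the run on $C$ visits a block meeting $H$ with probability at least $1/3$.*

### 5.1 The Lower Bound for Unit Weights

Let $T'$ consist of the items that occur at most $s$ times in the index. Then $n'=|T'|\ge n/(s+1)$. Put $\beta=1/(20q)$ and $b=\lceil\beta n'\rceil$. Let $C$ consist of the items in every $b$th position of every list. Then $|C|\le s(s+1)/\beta$, and each block has fewer than $\beta n'$ entries.

Choose $i\in T'$ uniformly. Mark all blocks containing $i$, and mark each other block independently with probability $\beta$. Let $H$ be the set of items of $T'$ all of whose blocks are marked.

A given block is marked with probability at most $2\beta$, and the run on $C$ is independent of the marking. So this run makes at most $2\beta q=1/10$ expected visits to marked blocks. By Markov's inequality, with probability at least $1/2$, the marking is such that the run visits a marked block with probability at most $1/5$.

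Let $\nu$ be the distribution of our marking. Let $\nu_0$ be the distribution that marks every block independently with probability $\beta$. If item $i$ lies in $d_i\le s$ blocks, then every marking $\mathcal B$ satisfies
$$\nu(\mathcal B)=\nu_0(\mathcal B)\,\frac1{n'}\sum_{i\in H}\beta^{-d_i}\le\nu_0(\mathcal B)\,\frac{|H|}{n'\beta^s}.$$
Thus $|H|\le n'\beta^s/4$ has probability at most $1/4$ under $\nu$.

Consequently, some marking has both $|H|>n'\beta^s/4$ and visiting probability at most $1/5$. Every block meeting $H$ is marked, so $(*)$ forces $|H|\le4|C|$. This gives
$$n<16s(s+1)^2(20q)^{s+1},$$
and hence $q\ge n^{1/(s+1)}/160$.

### 5.2 The Lower Bound for General Weights

Assume $n$ is large. Put $\lambda=4\ln n$, $R=\lceil s\lambda^6\rceil$ and $L=\lfloor\log_Rn\rfloor\le\lambda/2$. We show that $q>L/10$, so suppose otherwise. Divide $T$ into classes $\ell=1,\dots,L$, each with at least $n/\lambda$ items. Give the items of class $\ell$ weight $R^\ell$.

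Include each item $i$ in $C$ independently with probability $\lambda/w_i$, so that $\mathsf E[w(C)]=\lambda n$. Any $R^\ell$ distinct items of class $\ell$ all miss $C$ with probability at most $n^{-4}$. Take a union bound over the at most $snL\le n^3$ choices of a starting position and a class. We find a set $C$ with $w(C)\le2\lambda n$ such that each block has fewer than $R^\ell$ distinct items of each class $\ell$.

Call a block *rich* in class $\ell$ if it has at least $R^\ell/\lambda^4$ distinct items of that class. At most $sn\lambda^4/R^\ell$ blocks are rich in class $\ell$. The *type* of a block is the largest class in which it is rich, or 0 if there is none. Fix $\ell\ge1$ such that the run on $C$ makes at most $q/L\le1/10$ expected visits to blocks of type $\ell$.

There are at most $2sn\lambda^4/R^{\ell+1}$ blocks of type above $\ell$. Together they contain at most $2sn\lambda^4/R\le2n/\lambda^2$ items of class $\ell$. So at least $n/(2\lambda)$ items of class $\ell$ avoid all these blocks. Let $H$ be a uniformly random subset of those items, of size
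$$h=\lceil9\lambda n/R^\ell\rceil\le10\lambda n/R^\ell\le n/(2\lambda).$$

A block of type below $\ell$ meets $H$ with probability at most $(R^\ell/\lambda^4)\cdot h\cdot2\lambda/n\le20/\lambda^2$. Hence, for some $H$, the run on $C$ visits a block meeting $H$ with probability at most $1/10+20q/\lambda^2<1/3$. But $w(H)\ge9\lambda n>4w(C)$, contradicting $(*)$.

### 5.3 Matching the Bound for Unit Weights

Fix $s$. We store just $s$ circles. For each power of two $M<2n$, cut each circle into $M$ equal *cells*. Put $\kappa=\kappa_M=c(2n/M)^{1/s}$, where $c$ is a large constant depending on $s$. We choose the positions so that, for every $M$, each set $A$ with $|A|\le M$ meets at least $|A|/\kappa$ cells.

For $s=1$, equal spacing does this. For $s\ge2$, use random positions. A violating set of size $a$ has $a>\kappa$ and lies in $v=\lfloor a/\kappa\rfloor$ cells of each circle. The probability that one exists is at most
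$$\binom na\left[\binom Mv\Big(\frac vM\Big)^a\right]^s\le\left[\frac{en}a\,e^{s/\kappa}\Big(\frac a{\kappa M}\Big)^{s(1-1/\kappa)}\right]^a\le\left[\frac{e^{s+1}n}{M\kappa^s}\right]^a\le2^{-a}.$$
Here we used $a\le M$, $s(1-1/\kappa)\ge1$ and $(e\kappa)^{1/\kappa}\le e$. For large $c$, the sum over all $M$ and all $a>\kappa_M$ is below 1.

Suppose $m=|I|\le M$. The *load* of a cell is its number of selected items. Let $d_i$ be the least load among the $s$ cells of $i$. By Hall's theorem, we can assign each selected item to one of its cells, with at most $\lceil\kappa\rceil$ items per cell. Hence $\sum_{i\in I}d_i\le\lceil\kappa\rceil sm$.

A *trial* lists a uniformly random cell, of load $d$, and picks one of its selected items uniformly. It outputs $sMd$ if this cell is the least loaded cell of that item, with ties broken by circle number. Otherwise, or if $d=0$, it outputs 0. A trial uses $O(s(d+1))$ probes, which is $O(1)$ in expectation. Its mean is $m$, and its second moment is $sM\sum_id_i=O(\kappa Mm)$. So the average $Z_M$ of $O(\kappa_M)$ trials has variance at most $Mm/1000$.

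Put $q=\lceil n^{1/(s+1)}\rceil$. First try to list $I$, stopping after $q+1$ items. If $m>q$, go through the values of $M$ in decreasing order, and return the first $Z_M$ with $Z_M\ge M/4$.

Let $M_0$ be the least power of two with $M_0\ge m$. By Chebyshev's inequality, we stop at some $M\ge8M_0$ with probability at most $0.016$. Likewise, $|Z_M-m|>m/2$ for some $M\in\{M_0,2M_0,4M_0\}$ with probability at most $0.056$. Barring these events, we stop by $M_0$ with a correct answer. The scales $M\ge M_0$ cost $O((n/m)^{1/s})=O(q)$ expected probes in total. Cutting off the algorithm at a large multiple of $q$ probes leaves success probability above $2/3$.

### 5.4 Matching the Bound for General Weights

Run the algorithm of Section 3.2 with $K=2^{20}$ and $R=\max\{2,(\log n)^{1/3}\}$. Let $N$ be a large multiple of $R^2$, and let $\eta$ be a small constant. By (3), we use $O(\log n/\log\log n)$ expected probes.

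Each level's estimate is nonnegative and conditionally unbiased, so the failing levels contribute expected absolute error at most $2\eta W$. By (4), the other main levels contribute $O(RW/\sqrt N)$. The light items contribute at most $W/n$. For large $n$ the total is at most $W/6$, so the error exceeds $W/2$ with probability at most $1/3$. This completes the proof of Theorem 4.

## 6. EXTENSIONS

### 6.1 Changing Weights

The property of being spread does not involve the weights. If we reserve positions for $n$ items, an insertion, deletion or weight change affects only $O(\log n)$ list entries. Theorems 1 and 2 continue to hold under any sequence of such updates, even one chosen with full knowledge of the index.

### 6.2 Retrieval from the Top Only

Suppose the database can only retrieve the first selected item of a list. Then we store every dyadic interval of each list as a separate list, in both directions. This multiplies the redundancy by $O(\log n)$, and each probe becomes $O(\log n)$ retrievals. Thus, for any class of selections, a structure for finding the highest priority selected item gives the estimates and samples of Theorems 1 and 2, with polylogarithmic overhead.

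## 7. CONCLUDING REMARKS

In the list model, the oblivious selection assumption of [3] can be dropped, and we have determined the price for constant accuracy with unit weights, and with general weights at logarithmic redundancy. Three questions remain. We do not know an explicit construction of $O(\log n)$ spread circles, or whether the factor $\log2k$ in Theorem 1 is needed. Our constants are also large, and we have not tested how few circles suffice in practice.
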